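\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Mh}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diam}{\mathrm{diam}}

\title{On the Convergence of Ritz Values and Refined Ritz Vectors\\
from Randomly Started Second-Order Krylov Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Arnoldi methods apply the Rayleigh--Ritz procedure directly to a
quadratic eigenvalue problem (QEP). The known unconditional error bound for a Ritz
value is of order $\theta^{1/(2m)}$, where $\theta$ is the angle between the
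eigenvector and the $m$-dimensional subspace. This bound does not tend to zero when
$\theta$ decays at a fixed geometric rate in $m$. We analyze the unrestarted method
in exact arithmetic, for QEPs with a positive definite leading coefficient and a
diagonalizable linearization, when the two starting vectors are Gaussian or carry a
Gaussian perturbation. For Hermitian QEPs with no shift or a real shift, suppose that
the standard polynomial bound gives geometric convergence of the subspaces to the
eigenvector of a simple eigenvalue. We prove that, with high probability, a Ritz value
and its refined Ritz vector then satisfy geometrically decaying error bounds at every
step. The rate depends only on the spectrum, and nothing is assumed about the
projected QEPs. For non-Hermitian QEPs and complex Gaussian starts there is a sharp
threshold. Geometric convergence holds if the desired eigenvalue dominates all others
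in modulus by a factor greater than three. For every factor strictly between one and
three, we construct well conditioned QEPs whose Ritz values, at an arbitrarily late
prescribed step, all stay a fixed distance from the dominant eigenvalue with high
probability, although the subspace is exponentially accurate.
\end{abstract}

\section{Introduction}

This paper is about computing a few eigenpairs of the large quadratic eigenvalue
problem (QEP)
\begin{equation}\label{qep}
\Q(\lambda)x\equiv(\lambda^2M+\lambda D+K)x=0,
\end{equation}
in which $M,D,K\in\mathbb{C}^{n\times n}$ and $M=M^H>0$. We call the QEP
\emph{Hermitian} if $D$ and $K$ are Hermitian as well. This is the usual situation in
the vibration analysis of damped structures \cite{TM}. The eigenvalues of a Hermitian
QEP need not be real, and the nonreal ones obey no minimax principle.

Second-order Krylov methods work with one of the two triples
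\begin{equation}\label{AB}
\begin{aligned}
A&=-M^{-1}D, & B&=-M^{-1}K, & \sigma&=\lambda,\\
A&=-\Q(\tau)^{-1}\Q'(\tau), & B&=-\Q(\tau)^{-1}M, & \sigma&=1/(\lambda-\tau),
\end{aligned}
\end{equation}
the second being used for eigenvalues near a shift $\tau$ with $\det\Q(\tau)\ne0$.
In both cases \eqref{qep} becomes $\sigma^2x=\sigma Ax+Bx$, whose linearization is
$\left[\begin{smallmatrix}A&B\\ I&0\end{smallmatrix}\right]$. Two starting vectors
$r_0,r_1$ generate the second-order Krylov subspaces
\[
\G_m={\rm span}\{r_0,\dots,r_{m-1}\},\qquad r_j=Ar_{j-1}+Br_{j-2}.
\]
If $Q$ is an orthonormal basis of $\G_m$, the eigenvalues $\mu_j$ of $Q^H\Q(z)Q$ are
the Ritz values at step $m$. With $r_1=Ar_0$ this is the second-order Arnoldi (SOAR)
method of Bai and Su \cite{BS}. General starting pairs are used in the generalized
SOAR method \cite{JSun} and in the two-level orthogonal Arnoldi procedure \cite{LSB}.
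The attraction of projecting \eqref{qep} itself is that the symmetry and the
definiteness of $M$, $D$ and $K$ are preserved.

Let $(\lambda_1,x_1)$ be a simple eigenpair, $\theta_m$ the angle between $x_1$ and
$\G_m$, and $\mu_1$ a Ritz value nearest to $\lambda_1$. The convergence of the
subspaces is well understood. They inherit the approximation properties of the Krylov
subspaces of the linearization \cite{BS,JSun}, for which polynomial bounds give a
geometric decay $e^{-\gamma m}$ at exterior eigenvalues; see Saad \cite{Saad}, and
\cite{CEMMU} for random starts. For the Ritz values, Huang, Jia and Lin \cite{HJL}
extended the theory of Jia and Stewart \cite{JS} to QEPs and proved that
\begin{equation}\label{elsner}
|\mu_1-\lambda_1|=O\big((\sin\theta_m)^{1/(2m)}\big)
\end{equation}
for any $m$-dimensional subspace. They also showed that refined Ritz vectors converge
once $\theta_m\to0$ and $\mu_1\to\lambda_1$, whereas Ritz vectors may not. Related
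H\"older bounds for nonlinear eigenvalue problems are given in \cite{JZ,JL}.

These two facts do not combine into a convergence theorem. If
$\sin\theta_m=e^{-\gamma m}$, then $(\sin\theta_m)^{1/(2m)}=e^{-\gamma/2}$ for every
$m$. Shao \cite{Shao} has recently obtained errors of order $\theta_m$ by replacing
the test space with a Gaussian one, but this is a different method, and it gives up
the structure of the projected QEP. For the linear Hermitian problem, the analysis of
random starts goes back to \cite{KW} and rests on the minimax principle. Without such
a principle, even the Ritz values of the ordinary Arnoldi method can behave
arbitrarily for suitably chosen data \cite{DM}. To our knowledge, no a priori bound is
known that shows the convergence of SOAR-type Ritz values for general Hermitian QEPs
before the process terminates.

In this paper we prove such bounds and show where they stop being true. We consider
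the unrestarted method in exact arithmetic. We assume that the linearization is
diagonalizable and that $(r_0,r_1)$ is Gaussian, possibly a tiny Gaussian perturbation
of a given pair. For a Hermitian QEP with no shift or a real shift, suppose that the
polynomial bound for the subspaces decays like $e^{-\gamma m}$ with $0<\gamma\le1$. We
prove that, with probability at least $1-\delta$,
\[
|\mu_1-\lambda_1|\le\Big(\frac{\Lambda}{\delta}\Big)^{C}
\exp\Big(-\frac{\gamma^2m}{8\log(6\chi/\gamma)}\Big)\qquad\text{for all }m\le n.
\]
Here $\chi$ is the diameter of the spectrum of the linearization divided by the gap at
the desired eigenvalue, $\Lambda$ bounds the order, the norms and the condition numbers
of the data, and $C$ is an absolute constant. Real symmetric problems with real
starting vectors are included.

Without the Hermitian structure this statement is false. The projected QEP has twice
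as many eigenvalues as $\G_m$ has dimensions, so even fully converged eigenvectors
bring spurious Ritz values with them, and these can push all Ritz values away from
$\lambda_1$. For complex Gaussian starts, we prove that geometric convergence is
guaranteed if the desired eigenvalue of the linearization dominates the others by a
factor greater than three, and that no smaller factor suffices.

Section~\ref{sec:herm} treats Hermitian QEPs. Section~\ref{sec:gen} establishes the
threshold for non-Hermitian QEPs. Section~\ref{sec:ref} derives the convergence of
refined Ritz vectors, and Section~\ref{sec:con} contains our conclusions.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $H$, $T$ and $\dagger$
for the conjugate transpose, the transpose and the Moore--Penrose inverse. The letter
$C$ stands for absolute constants, which may change from line to line.

\section{Convergence of Ritz values for Hermitian QEPs}\label{sec:herm}

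The following setting and the first three lemmas apply to non-Hermitian QEPs too. Put
$N=2n$ and let $1\le m\le n$. Since the linearization is assumed diagonalizable, there
are eigenpairs $(\lambda_i,x_i)$ of \eqref{qep} with $\|x_i\|=1$ such that
\[
Z=\begin{bmatrix}\sigma_1x_1&\cdots&\sigma_Nx_N\\ x_1&\cdots&x_N\end{bmatrix}
\]
is nonsingular. Here $\sigma_i$ corresponds to $\lambda_i$ as in \eqref{AB}, and we
call the $\sigma_i$ the nodes. The desired eigenvalue $\lambda_1$ is simple, with unit
left eigenvector $y_1$. The starting pair is
$\left[\begin{smallmatrix}r_1\\ r_0\end{smallmatrix}\right]=v^\circ+Sg$, where the
vector $v^\circ$ and the nonsingular matrix $S$ are fixed. We consider two cases.
\begin{itemize}
\item[(C)] The vector $g$ is standard complex Gaussian.
\item[(R)] The matrices $M,D,K$ are real symmetric, $\tau,v^\circ,S$ are real, and $g$
is standard real Gaussian. In this case we take the $x_i$ real for real eigenvalues
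and in conjugate pairs otherwise.
\end{itemize}
Define
\[
\gap=\min_{j\ge2}|\sigma_1-\sigma_j|,\qquad \diam=\max_{i,j}|\sigma_i-\sigma_j|,\qquad
\chi=\diam/\gap,
\]
and let $\Lambda$ be any upper bound for the numbers
\begin{equation}\label{Lambda}
N,\ \ \|M^{\pm1}\|,\ \ \|D\|,\ \ \|K\|,\ \ \|Z^{\pm1}\|,\ \ \|S^{\pm1}\|,\ \ \|v^\circ\|,\ \
\gap^{-1},\ \ |y_1^H\Q'(\lambda_1)x_1|^{-1}.
\end{equation}
Then $\diam\le2\Lambda$, and all eigenvalues and Ritz values have modulus at most
$2\Lambda^2$.

With $c=Z^{-1}(v^\circ+Sg)$ we have $r_j=\sum_ic_i\sigma_i^jx_i$, so that
\[
\G_m=\{r(p):\deg p<m\},\qquad r(p)=\sum_{i=1}^Nc_i\,p(\sigma_i)\,x_i .
\]
Our main object is
\[
d(z)=\det\big(R^H\Q(z)R\big),\qquad R=[r_0,\dots,r_{m-1}].
\]
In case (C) we regard $d(z)$ as a polynomial in the formally independent variables
$c_i$ and $\bar c_i$. In case (R) we have $R^H=R^T$ and regard it as a polynomial in
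the $c_i$ alone. We call these the \emph{starting variables}. A nonzero polynomial in
them is almost surely nonzero.

We keep track of random factors by their fractional moments, as in \cite{AM}. A random
variable $\Xi\ge1$ is \emph{tame} if $\E\,\Xi^{1/C}\le\Lambda^C$. By Markov's
inequality, a tame variable is at most $(\Lambda/\delta)^C$ with probability at least
$1-\delta$. The letter $\Xi$ always denotes a tame variable, and $U\preceq V$ means
that $U\le\Xi V$ almost surely. For instance, $\|c\|\preceq1$. The product of two tame
variables is tame by the Cauchy--Schwarz inequality. For a family of tame variables
with a common constant, the sum of at most $\Lambda^C$ members is tame, and any
geometric mean is tame by Jensen's inequality.

The randomness of the start enters through the next lemma, which is an elementary
version of the strong anticoncentration principle of Kane \cite{Kane}.

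\begin{lemma}\label{lem:der}
Let $F$ be a polynomial of degree at most $N$ in the starting variables, or a quotient
of two such polynomials. Then $|\partial F|\preceq|F|$ for the partial derivative
$\partial$ with respect to any starting variable. If $F$ is a homogeneous polynomial
of degree at most $2m$, then any given coefficient of $F$ has modulus at most
$\Xi^m|F|$.
\end{lemma}

\begin{proof}
Write a polynomial $F$ in the real coordinates of $g$, and fix all of them except one,
say $t$. The density of $t$ is at most one. Unless $F$ vanishes for all $t$, the
quotient $|F_t/F|$ is at most $N$ divided by the distance from $t$ to the nearest zero.
Hence $\Pr(|F_t|>u|F|)\le2N^2/u$ for $u>0$, and $|F_t|\preceq|F|$. Each $\partial$ is a
linear combination of these real derivatives with coefficients bounded by
$\|S^{-1}Z\|\le\Lambda^2$. This proves the first assertion for polynomials, and the
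quotient rule extends it to quotients.

A coefficient of a homogeneous polynomial is bounded in modulus by the corresponding
derivative of top order. At most $2m$ applications of the first assertion bound this
derivative by $|F|$ times a product of at most $2m$ tame factors. Such a product is
the $m$th power of a tame variable.
\end{proof}

In particular, $1\preceq|c_1|$. This gives the standard polynomial bound
\begin{equation}\label{angle}
\sin\theta_m\preceq\varepsilon_{m-1},\qquad
\varepsilon_l=\min_{\deg p\le l,\ p(\sigma_1)=1}\ \max_{j\ge2}|p(\sigma_j)| .
\end{equation}

Fix $0<\rho\le1$. Counting the Ritz values with multiplicity, put
\[
\Pi(\rho)=\prod_j\min\Big\{1,\frac{|\mu_j-\lambda_1|}{\rho}\Big\},\qquad
\Mh(F)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|F(\lambda_1+\rho e^{it})|\,dt\Big).
\]
If $\Pi(\rho)<1$, then $|\mu_1-\lambda_1|<\rho$. The functional $\Mh$ is
multiplicative. Jensen's formula shows that a polynomial
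$F(z)=\sum_{j=a}^bF_j(z-\lambda_1)^j$ satisfies
\begin{equation}\label{jensen}
\Mh(F)\ge\max\{\rho^a|F_a|,\ \rho^b|F_b|\}.
\end{equation}
Since geometric means preserve tameness, a relation $|F(z)|\preceq|G(z)|$ that holds
for all but finitely many $z$ on the circle implies $\Mh(F)\preceq\Mh(G)$.

For an index set $I$, let $\Delta(I)$ be the Vandermonde determinant of the nodes
$\sigma_i$, $i\in I$, and let $X_I=[x_i]_{i\in I}$. We write $c_I=\prod_{i\in I}c_i$,
and similarly for other scalars. Put
\[
w(I)=|\Delta(I)|\det(X_I^HX_I)^{1/2},\qquad w_*=\max_{|I|=m}w(I).
\]

\begin{lemma}\label{lem:red}
If $d(\lambda_1)$ is the zero polynomial in the starting variables, then $\lambda_1$
is almost surely a Ritz value. Otherwise $w_*>0$ and, almost surely,
$\Pi(\rho)=|d(\lambda_1)|/\Mh(d)$.
\end{lemma}

\begin{proof}
For any polynomials $p_1,\dots,p_l$,
\[
r(p_1)\wedge\dots\wedge r(p_l)=\sum_{|I|=l}c_I\det[p_a(\sigma_i)]_{a\le l,\,i\in I}
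\bigwedge_{i\in I}x_i .
\]
Let $l_*$ be the largest size of a set with $w(I)>0$. The formula shows that
$\dim\G_l=\min\{l,l_*\}$ almost surely for every $l$. If $m>l_*$, then $d$ vanishes
identically and $\G_m=\G_N$, which contains $x_1$ because $\sigma_1$ is simple and
$c_1\ne0$. If $m\le l_*$, then $w_*>0$ and the zeros of $d$ are the Ritz values.
Jensen's formula now completes the proof.
\end{proof}

In the first case of Lemma~\ref{lem:red}, all our upper bounds for Ritz values are
trivial. We therefore assume the second case when proving them. The next lemma is
deterministic. Its proof uses a weighted Fekete set; see \cite{ST} for this classical
device. Put
\[
\Theta(\xi)=\max_{j\ge2}\Big|\frac{\xi-\sigma_j}{\sigma_1-\sigma_j}\Big|^{m-1}.
\]

\begin{lemma}\label{lem:ext}
Suppose that $p(\sigma_1)=\sum_{j\ge2}\eta_jp(\sigma_j)$ for all polynomials $p$ of
degree less than $m$. Then, for all such $p$ and all $\xi\in\mathbb{C}$,
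\[
|p(\xi)|\le N^2\,\Theta(\xi)\max_{j\ge2}|\eta_jp(\sigma_j)| .
\]
\end{lemma}

\begin{proof}
The indices with $\eta_j\neq0$ carry at least $m$ distinct nodes, since otherwise some
$p$ would vanish at these nodes but not at $\sigma_1$. Choose
$J\subset\{2,\dots,N\}$ with $|J|=m$ that maximizes $|\Delta(J)\eta_J|$, and let
$\ell_j$, $j\in J$, be its Lagrange polynomials. Exchanging $j$ for $i$ cannot increase
$|\Delta(J)\eta_J|$, so $|\eta_i\ell_j(\sigma_i)|\le|\eta_j|$ for every $i\ge2$. The
hypothesis gives $|\ell_j(\sigma_1)|\le N|\eta_j|$. The product formula for $\ell_j$
gives $|\ell_j(\xi)|\le\Theta(\xi)|\ell_j(\sigma_1)|$. The assertion follows from
$p(\xi)=\sum_{j\in J}p(\sigma_j)\ell_j(\xi)$.
\end{proof}

For the rest of this section the QEP is Hermitian and the shift, if there is one, is
real. Then there is an involution $i\mapsto i'$ with $\sigma_{i'}=\bar\sigma_i$ that
fixes the indices of real nodes. In case (R) we choose it so that $x_{i'}=\bar x_i$.
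The vector $y_i=x_{i'}$ is a left eigenvector for $\lambda_i$. With $b_i=\bar c_{i'}$
and $\phi(t)=(1,t,\dots,t^{m-1})^T$, we have
\[
R^H\Q(z)R=\sum_{i,j}b_ic_j\,T_{ij}\,\phi(\sigma_i)\phi(\sigma_j)^T,\qquad
T_{ij}=y_i^H\Q(z)x_j .
\]
In case (C) the starting variables are the $b_i$ and the $c_i$. In case (R) we have
$b_i=c_i$ and $T_{ij}=T_{ji}$.

We remove the desired eigenvalue from both sides and define
\[
H(z)=\sum_{i,j\ge2}b_ic_j\,T_{ij}\,\phi(\sigma_i)\phi(\sigma_j)^T,\qquad
f=\det H,\qquad k(\xi,\nu)=\phi(\xi)^TH(z)^{-1}\phi(\nu).
\]
As $T_{1j}=T_{i1}=0$ at $z=\lambda_1$, we have $f(\lambda_1)=d(\lambda_1)$. Hence, for
all but finitely many $z$, the kernel $k$ is almost surely defined. Its dependence on
$z$ is suppressed, and $\Mh$ always acts on $z$.

The matrix $H$ represents a bilinear form on the polynomials of degree less than $m$.
For a monic polynomial $\psi$ of degree $s\le m$, let $f_\psi(z)$ be the determinant of
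this form on $\psi,t\psi,\dots,t^{m-s-1}\psi$. If $\psi$ has the zeros
$\xi_1,\dots,\xi_s$, then
\begin{equation}\label{jacobi}
f\cdot\det[k(\xi_a,\xi_b)]_{a,b=1}^s=f_\psi\prod_{a<b}(\xi_a-\xi_b)^2 .
\end{equation}
This is Jacobi's formula for a minor of the inverse, applied in the basis
$1,\dots,t^{s-1},\psi,\dots,t^{m-s-1}\psi$.

We first show that a large value of $k(\sigma_1,\sigma_1)$ forces Ritz values to lie
near $\lambda_1$.

\begin{lemma}\label{lem:disc}
We have $\rho\,\Pi(\rho)^2\,\Mh\big(k(\sigma_1,\sigma_1)\big)\preceq1$.
\end{lemma}

\begin{proof}
Use the basis $p_0=1$ and $p_j=(t-\sigma_1)t^{j-1}$ for $1\le j<m$. Define the columns
$u_j=\sum_{i\ge2}c_ip_j(\sigma_i)x_i$, the rows
$v_j=\sum_{i\ge2}b_ip_j(\sigma_i)y_i^H$, and the matrix of order $m+1$
\[
E(z)=\begin{bmatrix}y_1^H\\ v_0\\ \vdots\\ v_{m-1}\end{bmatrix}\Q(z)\,
[x_1,u_0,\dots,u_{m-1}].
\]
For $i,j\in\{1,2\}$, let $E_{ij}$ be the minor formed by row $i$, column $j$, and the
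last $m-1$ rows and columns. In this basis $c_1$ enters only the first column of the
projected matrix, and $b_1$ only its first row. Therefore
\[
d=b_1c_1E_{11}+b_1E_{12}+c_1E_{21}+E_{22},
\]
where the $E_{ij}$ do not involve $b_1$ or $c_1$. In case (R) we have $E_{12}=E_{21}$.
In both cases the $E_{ij}$ can be recovered from $d$ and its first two derivatives in
$b_1$ and $c_1$. Lemma~\ref{lem:der} and $\|c\|\preceq1$ thus give
$|E_{ij}|\preceq|d|$. By Sylvester's identity and \eqref{jacobi} with $s=1$,
\[
|f\,k(\sigma_1,\sigma_1)\det E|=|E_{11}E_{22}-E_{12}E_{21}|\preceq|d|^2 .
\]
The first row and the first column of $E(\lambda_1)$ vanish, so
\[
\det E(z)=(z-\lambda_1)\,y_1^H\Q'(\lambda_1)x_1\,f(\lambda_1)+O\big((z-\lambda_1)^2\big).
\]
By \eqref{jensen}, $\Mh(\det E)\ge\rho|d(\lambda_1)|/\Lambda$ and
$\Mh(f)\ge|d(\lambda_1)|$. It follows that
\[
\rho\,|d(\lambda_1)|^2\,\Mh\big(k(\sigma_1,\sigma_1)\big)\preceq\Mh(d)^2,
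\]
and Lemma~\ref{lem:red} gives the assertion.
\end{proof}

If $H$ were positive definite and $\sigma_1$ real, a single test polynomial would bound
$k(\sigma_1,\sigma_1)$ from below. Here the form is complex, and cancellation is
possible. We overcome this in two steps. The first shows that the kernel cannot be much
smaller at $(\sigma_1,\sigma_1)$ than at nearby points.

\begin{lemma}\label{lem:ker}
For fixed $\xi,\nu\in\mathbb{C}$ and all but finitely many $z$,
\[
|k(\xi,\nu)|\preceq\Theta(\xi)\,\Theta(\nu)\,|k(\sigma_1,\sigma_1)| .
\]
\end{lemma}

\begin{proof}
For $j\ge2$ put $t_j=\sum_{i\ge2}b_iT_{ij}\phi(\sigma_i)$ and
$\eta_j(\xi)=c_j\phi(\xi)^TH^{-1}t_j$. Since $H=\sum_{j\ge2}c_jt_j\phi(\sigma_j)^T$, we
have $\sum_{j\ge2}\eta_j(\xi)\phi(\sigma_j)=\phi(\xi)$. So the weights
$\eta_j(\sigma_1)$ satisfy the hypothesis of Lemma~\ref{lem:ext}.

In case (C), differentiation of $H^{-1}$ gives
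\[
c_j\,\partial_{c_j}k(\sigma_1,\nu)=-\eta_j(\sigma_1)\,k(\sigma_j,\nu).
\]
By Lemma~\ref{lem:der}, the modulus of the right-hand side is
$\preceq|k(\sigma_1,\nu)|$. Lemma~\ref{lem:ext}, applied to the polynomial
$k(\cdot,\nu)$, yields $|k(\xi,\nu)|\preceq\Theta(\xi)|k(\sigma_1,\nu)|$. The same
argument for $H^T$ and the variables $b_i$ yields
$|k(\sigma_1,\nu)|\preceq\Theta(\nu)|k(\sigma_1,\sigma_1)|$.

In case (R) the kernel is symmetric, and the derivative has two terms:
\[
-c_j\,\partial_{c_j}k(\xi,\nu)=\eta_j(\xi)k(\sigma_j,\nu)+\eta_j(\nu)k(\sigma_j,\xi).
\]
Put $k_0=|k(\sigma_1,\sigma_1)|$, $U=\eta_j(\sigma_1)k(\sigma_j,\nu)$ and
$V=\eta_j(\nu)k(\sigma_j,\sigma_1)$. Lemma~\ref{lem:der} at the pair $(\sigma_1,\nu)$
gives $|U+V|\preceq|k(\sigma_1,\nu)|$. At the pairs $(\sigma_1,\sigma_1)$ and
$(\nu,\nu)$ it gives
\[
|UV|=|\eta_j(\sigma_1)k(\sigma_j,\sigma_1)|\,|\eta_j(\nu)k(\sigma_j,\nu)|
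\preceq k_0\,|k(\nu,\nu)| .
\]
Since $|U|\le|U+V|+|UV|^{1/2}$, Lemma~\ref{lem:ext} shows that
\begin{equation}\label{realker}
|k(\xi,\nu)|\preceq\Theta(\xi)\Big(|k(\sigma_1,\nu)|+\sqrt{k_0\,|k(\nu,\nu)|}\Big).
\end{equation}
At the pair $(\nu,\sigma_1)$, this and the symmetry give
$|k(\sigma_1,\nu)|\preceq\Theta(\nu)k_0$. At the pair $(\nu,\nu)$ it then reads
$y\le\Xi(a+\sqrt{ay})$ with $y=|k(\nu,\nu)|$ and $a=\Theta(\nu)^2k_0$, whence
$y\le4\Xi^2a$. Substituting both bounds into \eqref{realker} proves the lemma.
\end{proof}

The second step shows that the kernel is large somewhere near $(\sigma_1,\sigma_1)$,
by bounding the determinant in \eqref{jacobi} from below. Our estimate loses a factor
$\Xi^m$, which would be fatal for $s=1$. However, this factor is lost only once, while
each of the $s$ points gains a factor of about $e^{2\gamma m}$. From now on we assume
that
\begin{equation}\label{decay}
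\varepsilon_l\le\Lambda e^{-\gamma l}\quad\text{for all }l\ge0,\qquad
\text{where }0<\gamma\le1 .
\end{equation}

\begin{lemma}\label{lem:low}
Let $2\le s\le m$, $h=s\,\gap/(2m)$ and $\psi(t)=(t-\sigma_1)^s-h^s$. Then
\[
\Mh(f)\le\Xi^m\,\rho^{-2(m-s)}\,e^{-2\gamma(m-s)s}\,\diam^{s(s-1)}\,\Mh(f_\psi).
\]
\end{lemma}

\begin{proof}
The Cauchy--Binet formula gives $|f(z)|\le(N\|c\|)^{2m}\|\Q(z)\|^mw_*^2$, so
\begin{equation}\label{fup}
\Mh(f)\le\Xi^mw_*^2 .
\end{equation}
We next select a set $I$ of $m-s$ indices that avoids $1$ and $1'$. Write
\[
\omega_I(t)=\prod_{i\in I}(t-\sigma_i),\qquad
W(I)=|\omega_I(\sigma_1)\,\omega_I(\bar\sigma_1)|^{1/2}.
\]
Deleting a unit column from $X_I$ does not decrease $\det(X_I^HX_I)$. Start from a set
attaining $w_*$ and delete two indices, including $1$ and $1'$ if they are present. The
resulting set $I_{m-2}$ satisfies $w_*\le\Lambda^{Cm}w(I_{m-2})$.

Suppose that $I_l$ has been chosen, with $|I_l|=l>m-s$. Lagrange interpolation on $I_l$
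of the polynomial attaining $\varepsilon_{l-1}$ gives
\[
1\le\varepsilon_{l-1}\sum_{j\in I_l}
\frac{|\omega_{I_l}(\sigma_1)|}{\gap\,|\omega_{I_l}'(\sigma_j)|}.
\]
The same inequality holds with $\bar\sigma_1$ in place of $\sigma_1$, because the set
of all nodes is symmetric about the real axis. Form $I_{l-1}$ by deleting an index $j$
that minimizes $|\omega_{I_l}'(\sigma_j)|$. This divides $|\Delta|$ by
$|\omega_{I_l}'(\sigma_j)|$, so the two inequalities and \eqref{decay} give
\[
w(I_l)\le\Lambda^Ce^{-\gamma(m-s)}\,W(I_l)\,w(I_{l-1}).
\]
After $s-2$ deletions we reach $I=I_{m-s}$. We multiply these bounds and use
$W(I_l)\le\diam^{l-m+s}W(I)$. Since $W(I)\ge\Lambda^{-m}$, $\diam\ge\Lambda^{-1}$ and
$\gamma\le1$, we obtain
\begin{equation}\label{select}
\begin{aligned}
w_*&\le\Lambda^{Cm}e^{-\gamma(m-s)(s-2)}\,\diam^{(s-1)(s-2)/2}\,W(I)^{s-2}\,w(I)\\
&\le\Lambda^{Cm}e^{-\gamma(m-s)s}\,\diam^{s(s-1)/2}\,W(I)^{s}\,w(I).
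\end{aligned}
\end{equation}

Let $F$ be the coefficient of $z^{2(m-s)}$ in $f_\psi$. It is obtained by replacing
$\Q(z)$ with $M$, and it is homogeneous of degree $2(m-s)$ in the starting variables.
Put $a_1=a_{1'}=0$ and $a_i=|\psi(\sigma_i)\psi(\bar\sigma_i)|^{1/2}$ for the other
indices. As $h\le\gap/2$, we have $a_I\ge2^{-m}W(I)^s$. We claim that
\begin{equation}\label{coef}
F\text{ has a coefficient of modulus at least }\Lambda^{-Cm}w(I)^2a_I^2 .
\end{equation}
In case (C), the Cauchy--Binet formula shows that the coefficient of
$\prod_{i\in I}b_{i'}c_i$ has modulus $|\Delta(I)|^2a_I^2\det(X_I^HMX_I)$. This proves
\eqref{coef}.

In case (R), different terms can contribute to the same monomial, so we argue by
averaging. Let $G(c)$ be the determinant of $[r_i^TMr_j]_{0\le i,j<m-s}$, as a
polynomial in $c$. It has degree at most two in each variable, and
$F=G(0,\psi(\sigma_2)c_2,\dots,\psi(\sigma_N)c_N)$. Take auxiliary standard Gaussian
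variables $\zeta_i$, real if $i=i'$, complex with $\zeta_{i'}=\bar\zeta_i$ if
$i\ne i'$, and otherwise independent. For $c_i=a_i\zeta_i$ the vectors $r_j$ are real.
Hence
\[
G(a\zeta)=\Big\|\sum_{|J|=m-s}\Delta(J)\,a_J\,\zeta_J\bigwedge_{j\in J}M^{1/2}x_j\Big\|^2 .
\]
Obtain $\tilde\zeta_I$ from $\zeta_I$ by replacing $\zeta_i\zeta_{i'}$ with
$|\zeta_i|^2-1$ for each pair $i\ne i'$ contained in $I$. Then
$\E|\tilde\zeta_I|^2=1$. For $|J|=|I|$, the mean of $\zeta_J\overline{\tilde\zeta_I}$ is
one if $J=I$ and zero otherwise. The Cauchy--Schwarz inequality therefore gives
\[
\E\,G(a\zeta)\ge|\Delta(I)|^2a_I^2\det(X_I^HMX_I)\ge\Lambda^{-m}w(I)^2a_I^2 .
\]
The polynomial $G$ has at most $N^{2m}$ monomials, and the mean of each of them at
$\zeta$ lies in $[0,2^m]$. A monomial contributes to $\E\,G(a\zeta)$ only if it avoids
$1$ and $1'$ and has equal exponents at $i$ and $i'$ for all $i$. For such a monomial,
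the scalings by $a_i$ and by $\psi(\sigma_i)$ produce coefficients of the same modulus.
This proves \eqref{coef}.

By \eqref{jensen}, Lemma~\ref{lem:der} and \eqref{coef},
\[
\Mh(f_\psi)\ge\rho^{2(m-s)}|F|\ge\Xi^{-m}\rho^{2(m-s)}\,w(I)^2\,W(I)^{2s}.
\]
Combining this with \eqref{fup} and \eqref{select} completes the proof.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:herm}
Let the QEP be Hermitian, with $M>0$ and a diagonalizable linearization, and let the
shift, if any, be real. Let $\lambda_1$ be a simple eigenvalue satisfying
\eqref{decay}, let the start be as in case {\rm(C)} or {\rm(R)}, and let $0<\delta<1$.
\begin{itemize}
\item[{\rm(i)}] With probability at least $1-\delta$, at every step $m\le n$ there is a
Ritz value $\mu_1$ with
\begin{equation}\label{main}
|\mu_1-\lambda_1|\le\Big(\frac{\Lambda}{\delta}\Big)^{C}
\exp\Big(-\frac{\gamma^2m}{8\log(6\chi/\gamma)}\Big).
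\end{equation}
\item[{\rm(ii)}] For given integers $2\le s\le m\le n$ and given $0<\rho\le1$, with
probability at least $1-\delta$,
\begin{equation}\label{product}
\Pi(\rho)\le e^{-\gamma(m-s)}\Big(\frac{6\chi m}{s}\Big)^{s/2}
\Big(\frac{(\Lambda/\delta)^C}{\rho}\Big)^{m/s}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (ii). The zeros $\xi_a$ of the polynomial $\psi$ in Lemma~\ref{lem:low}
satisfy
\[
\Theta(\xi_a)\le\Big(1+\frac{s}{2m}\Big)^{m}\le e^{s/2},\qquad
\prod_{a<b}|\xi_a-\xi_b|^2=s^sh^{s(s-1)}.
\]
By \eqref{jacobi} and Lemma~\ref{lem:ker},
\[
h^{s-1}|f_\psi/f|^{1/s}\le\max_{a,b}|k(\xi_a,\xi_b)|\preceq e^s\,|k(\sigma_1,\sigma_1)| .
\]
We apply $\Mh$ and use Lemmas~\ref{lem:disc} and~\ref{lem:low}. Since
$\diam/h=2\chi m/s$, we get
\[
\Pi(\rho)^2\le\frac{\Xi\,e^s}{\rho\,h^{s-1}}\Big(\frac{\Mh(f)}{\Mh(f_\psi)}\Big)^{1/s}
\le\Big(\frac{\Xi}{\rho}\Big)^{2m/s}e^{-2\gamma(m-s)}\Big(\frac{2e\chi m}{s}\Big)^{s}.
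\]
This proves \eqref{product}.

For (i), put $\ell=\log(6\chi/\gamma)\ge\log6$, $\alpha=\gamma/(4\ell)$ and
$s=\lfloor\alpha m\rfloor$. The function $x\mapsto x(2\gamma+\log(6\chi/x))$ increases
on $(0,1]$, and its value at $\alpha$ is at most
$\alpha(2+\ell+\log(4\ell))\le\gamma$. Hence
$e^{\gamma s}(6\chi m/s)^{s/2}\le e^{\gamma m/2}$.

Let $\Gamma=(n\Lambda/\delta)^C$ with the constant in \eqref{product}, and put
$\rho=2\Gamma e^{-\gamma s/2}$. If $s\ge2$ and $\rho\le1$, then (ii) gives
$\Pi(\rho)\le2^{-m/s}<1$ with probability at least $1-\delta/n$. On this event
$|\mu_1-\lambda_1|<\rho$, which implies \eqref{main}. If $s<2$ or $\rho>1$, then
\eqref{main} follows from $|\mu_1-\lambda_1|\le4\Lambda^2$ after enlarging $C$. A union
bound over $m$ finishes the proof.
\end{proof}

The theorem needs no separation of the Ritz values and no bound on their condition
numbers. The exponent in \eqref{main} is smaller than that of the subspace bound,
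because several Ritz values may gather at $\lambda_1$. Part (ii) shows that together
they attain the full exponent. Indeed, the choice $s=\lceil\sqrt m\,\rceil$ gives
\[
\Pi(\rho)\le\exp\Big(-\gamma m+C\sqrt m\,\log\frac{\Lambda}{\delta\rho}\Big).
\]
If $\mu_1$ is the only Ritz value within distance $\rho$ of $\lambda_1$, then the
right-hand side also bounds $|\mu_1-\lambda_1|$.

\begin{example}
Let $M>0$, $D$ and $K$ be real symmetric, with a diagonalizable linearization. Suppose
that a simple nonreal pair $\lambda_1,\bar\lambda_1$ is closer to the real shift $\tau$
than all other eigenvalues by a factor $e^{\gamma}$, where $0<\gamma\le1$. The
polynomial $(t/\sigma_1)^{l-1}(t-\bar\sigma_1)/(\sigma_1-\bar\sigma_1)$ shows that
$\varepsilon_l\le3\chi e^{-\gamma l}$, so \eqref{decay} holds once $\Lambda\ge3\chi$.
Whatever the form of the damping, with probability at least $1-\delta$ the error falls
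below $\mathrm{tol}<1$ after
\[
O\Big(\gamma^{-2}\log\frac{6\chi}{\gamma}\,\log\frac{\Lambda}{\delta\cdot\mathrm{tol}}\Big)
\]
steps and stays below it up to step $n$. We may take for $v^\circ$ the normalized
starting pair of Bai and Su, and $S=\omega I$ with a small $\omega>0$. The noise level
$\omega$ then affects this count only through $\log(1/\omega)$.
\end{example}

\section{Convergence of Ritz values for non-Hermitian QEPs}\label{sec:gen}

In Section~\ref{sec:herm} the left eigenvector $y_1$ was itself a right eigenvector,
so $\G_m$ approximated both $x_1$ and $y_1$. This is no longer true for general $D$ and
$K$. Convergence can still be proved if $\sigma_1$ is far enough from the other nodes.
Put
\[
q=\max_{i,j\ge2}\frac{|\sigma_i-\sigma_j|}{|\sigma_1-\sigma_j|}.
\]

\begin{theorem}\label{thm:gen}
Let $M>0$, let $D$, $K$ and $\tau$ be arbitrary, and let the linearization be
diagonalizable. Let $\lambda_1$ be simple, let the start be as in case {\rm(C)}, and
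let $0<\delta<1$. With probability at least $1-\delta$, at every step $m\le n$,
\[
|\mu_1-\lambda_1|\le(\Lambda/\delta)^C\,q^{m-1}.
\]
If $|\sigma_1|\ge\kappa\max_{j\ge2}|\sigma_j|$ with $\kappa>3$, then
$q\le2/(\kappa-1)<1$.
\end{theorem}

\begin{proof}
This time we remove the desired eigenvalue on the right only. Put $t_j=R^H\Q(z)x_j$,
which involves only the variables $\bar c_i$, and define
\[
H=\sum_{j\ge2}c_jt_j\phi(\sigma_j)^T,\qquad f=\det H,\qquad p(\xi)=\phi(\xi)^TH^{-1}t_1 .
\]
Then $f(\lambda_1)=d(\lambda_1)$ and $d=f+c_1fp(\sigma_1)$. Lemma~\ref{lem:der} gives
$|fp(\sigma_1)|\preceq|d|$. By \eqref{jensen} and Lemma~\ref{lem:red},
\begin{equation}\label{gen1}
\Pi(\rho)\,\Mh\big(p(\sigma_1)\big)\preceq1 .
\end{equation}
The weights $\eta_j=c_j\phi(\sigma_1)^TH^{-1}t_j$ satisfy the hypothesis of
Lemma~\ref{lem:ext}, and $c_j\partial_{c_j}p(\sigma_1)=-\eta_jp(\sigma_j)$ for $j\ge2$.
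Lemmas~\ref{lem:der} and~\ref{lem:ext} therefore give
$|p(\sigma_i)|\preceq q^{m-1}|p(\sigma_1)|$ for all $i\ge2$. The first component of the
identity $t_1=\sum_{j\ge2}c_jp(\sigma_j)t_j$ now shows that
\[
|r_0^H\Q(z)x_1|\preceq q^{m-1}|p(\sigma_1)|\qquad\text{for }|z-\lambda_1|=\rho .
\]
By \eqref{jensen}, $\Mh(r_0^H\Q(\cdot)x_1)\ge\rho\,|r_0^H\Q'(\lambda_1)x_1|$. The
variable $r_0^H\Q'(\lambda_1)x_1$ is Gaussian with standard deviation at least
$\Lambda^{-2}$, so $1\preceq|r_0^H\Q'(\lambda_1)x_1|$. Together with \eqref{gen1}, this
yields $\rho\,\Pi(\rho)\preceq q^{m-1}$. We take $\rho=2(n\Lambda/\delta)^Cq^{m-1}$ and
conclude as in the proof of Theorem~\ref{thm:herm}(i). The last assertion is the
triangle inequality.
\end{proof}

One might expect any dominance factor $\kappa>1$ to suffice, as it does for the power
method. We now show that three cannot be lowered. It is known that a specially chosen
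subspace can give a projected matrix close to a long Jordan block; see, e.g.,
\cite[Example~2]{Shao}. The difficulty is to make this happen for most starting pairs.
In the following example, eigenvectors at the far end of the spectrum converge faster
than $x_1$, and the spurious Ritz values that they bring form such a block at
$\lambda_1$.

\begin{example}\label{ex}
Fix $1<\lambda_1<3$ and put
\[
\epsilon=\min\Big\{\frac{\lambda_1-1}{2},\frac{3-\lambda_1}{5}\Big\},\qquad a=1-\epsilon,
\qquad q_1=\frac{\epsilon}{\lambda_1-a},\qquad q_2=\frac{\epsilon}{2-3\epsilon},
\]
so that $q_2<q_1<1$. For an integer $L\ge2$, let $n=1+L^3+8L$. Split a vector
$u\in\mathbb{C}^n$ into $u_0\in\mathbb{C}$, $u_*\in\mathbb{C}^{L^3}$ and
$u_l',u_l''\in\mathbb{C}^4$ for $1\le l\le L$.

Let $\Omega$ be the diagonal matrix of the $L^3$th roots of unity. Let $\mathcal S$
consist of $7L$ equally spaced points on the circle $|z+a|=\epsilon$, and divide it
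into $L$ regular heptagons. Call three vertices of the $l$th heptagon
$\xi_l,\xi_l',\xi_l''$, and let $\Sigma_l$ be the diagonal matrix of the other four.
Let $T(z)$ be the monic block diagonal quadratic with the blocks
\begin{gather*}
T_0(z)=(z-\lambda_1)(z-a),\qquad T_*(z)=(z-a)^2I-\epsilon^2\Omega,\\
T_l(z)=\begin{bmatrix}(z-\xi_l)(zI-\Sigma_l)&0\\ zI-\Sigma_l&(z-\xi_l')(z-\xi_l'')I\end{bmatrix},
\qquad 1\le l\le L .
\end{gather*}
Fix a unit vector $e\in\mathbb{C}^4$ and let $e_*=L^{-3/2}(1,\dots,1)^T$. Define a map
$Y$ from the coordinates $(v_*,v_1'',\dots,v_L'')$ to the coordinates
$(v_0,v_1',\dots,v_L')$ by
\[
(Yv)_0=e^Hv_L'',\qquad (Yv)_1'=(\lambda_1-\xi_1)v_1''+e\,e_*^Hv_*,\qquad
(Yv)_l'=(\lambda_1-\xi_l)v_l''+v_{l-1}''\quad(l\ge2).
\]
With the second of these two groups of coordinates listed first, put
\[
M^{-1}=\begin{bmatrix}I+YY^H&Y\\ Y^H&I\end{bmatrix},\qquad \Q(z)=M\,T(z).
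\]
Then $M$ is Hermitian positive definite. The eigenvalue $\lambda_1$ is simple, $x_1$
is the coordinate vector of $u_0$, and all other eigenvalues lie in the closed unit
disc. Without a shift, the linearization is a direct sum of bounded matrices of order
two or four, each with eigenvalues at least $\epsilon/2$ apart. For $v^\circ=0$ and
$S=I$, all numbers in \eqref{Lambda} except $N$ are therefore bounded independently of
$L$.
\end{example}

\begin{theorem}\label{thm:fail}
Let $1<\lambda_1<3$ and $0<\delta<1$. There are constants $\beta,\rho_0>0$, depending
only on $\lambda_1$ and $\delta$, such that the following holds for every sufficiently
large $m_0$. Take the QEP of Example~\ref{ex} with $L=\lfloor m_0/\beta\rfloor$, no
shift, and a standard complex Gaussian starting pair. For each step $m$ with
$m_0\le m\le2m_0$, with probability at least $1-\delta$, every Ritz value satisfies
$|\mu_j-\lambda_1|\ge\rho_0$.
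\end{theorem}

\begin{proof}
The letter $C_0$ and the constants in $O(\cdot)$ depend only on $\lambda_1$ and
$\delta$, and not on $\beta$. We take $\beta$ large compared with the finitely many
such constants below, and then $L$ large compared with $\beta$. Since $m\ge\beta L$,
the quantities $C_0^Lq_1^m$ and $C_0^L(q_2/q_1)^m$ are then as small as we please. The
estimates in Steps 1 and 2 hold with probability tending to one as $L\to\infty$, as do
$\|c\|\le L^2$ and $|c_1|\ge1/L$.

\emph{Step 1: the subspace.} Let $\V_0$ consist of the vectors $r(p)$ with $\deg p<m$
and $p=0$ on $\mathcal S$. These vectors involve only the coordinates $(u_0,u_*)$. For
$\xi\in\mathcal S$ put $h_\xi=\sum_{\sigma_i=\xi}c_ix_i$.

For the four entries of $\Sigma_l$, the $h_\xi$ are scalar multiples of the coordinate
vectors of $u_l'$. These four scalars, together with the $u_l''$-parts of the other
three vectors $h_\xi$ of the $l$th block, form a centered complex Gaussian vector in
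$\mathbb{C}^{16}$. Its covariance lies between $C_0^{-1}I$ and $C_0I$, so its density
is at most $C_0$ times that of a vector with independent, identically distributed
Gaussian entries. Different blocks are independent. Consequently, the seven vectors
$h_\xi$ of each block have smallest singular value at least $C_0^{-L}$, and they span a
hyperplane
\[
\V_l=\{(u_l',u_l''):\nu_l^Hu_l''=0\}.
\]
Here the $\nu_l$ are independent unit vectors with $\E|\nu_l^Hy|^{-1}\le C_0$ for every
fixed unit vector $y$. Put $\nu_0=\nu_{L+1}=e$ and $\kappa_l=\nu_{l+1}^H\nu_l$. Then
$\E\prod_{l<L}|\kappa_l|^{-1}\le C_0^L$ and $\E|\kappa_L|^{-1}\le C_0$, so Markov's
inequality gives
\begin{equation}\label{kappa}
|\kappa_0\kappa_1\cdots\kappa_L|\ge C_0^{-L},\qquad\text{while }|\kappa_l|\le1 .
\end{equation}

The Lagrange polynomials $\ell_\xi$ of $\mathcal S$ are bounded by $C_0^L$ on the unit
disc, and $|\xi-a|\ge2-3\epsilon$ for $\xi\in\mathcal S$. Hence the polynomials
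\[
p_\xi(t)=\ell_\xi(t)\,\frac{t-\lambda_1}{\xi-\lambda_1}\Big(\frac{t-a}{\xi-a}\Big)^{m-7L-1}
\]
satisfy $\|r(p_\xi)-h_\xi\|\le C_0^Lq_2^m$. The space $\G_m$ is spanned by $\V_0$ and
the $r(p_\xi)$. With $\V=\V_0\oplus\V_1\oplus\dots\oplus\V_L$, we thus have
\begin{equation}\label{close}
\G_m=(I+E)\V\qquad\text{for some $E$ with }\|E\|\le\omega:=C_0^Lq_2^m .
\end{equation}

\emph{Step 2: the distance from $x_1$ to $\V_0$.} Let $P$ be the orthogonal projector
onto the orthogonal complement of $\V_0$ within the coordinates $(u_0,u_*)$, and let
$\vartheta=\|Px_1\|$. We claim that
\begin{equation}\label{vartheta}
C_0^{-L}q_1^m\le\vartheta\le C_0^Lq_1^m .
\end{equation}
The polynomial $(t-a)^{m-7L-1}\prod_{\xi\in\mathcal S}(t-\xi)$ gives the upper bound.

For the lower bound, put $\tilde t=(t-a)/\epsilon$, write
$p=p_0(\tilde t^2)+\tilde t\,p_1(\tilde t^2)$, and let $\|p\|$ be the norm of the
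coefficient vector of $p$ in powers of $\tilde t$. Then
\[
r(p)_*=p_0(\Omega)\,(r_0)_*+\epsilon^{-1}p_1(\Omega)\,(r_1-ar_0)_* .
\]
Divide the Gram matrix of the vectors $r(\tilde t^j)_*$, $0\le j<m$, by $L^3$. The mean
of the resulting matrix is block diagonal and at least $C_0^{-1}I$, and its entries
have variance $O(L^{-3})$. As $m^2L^{-3}\to0$, Chebyshev's inequality gives
$\|r(p)_*\|\ge\|p\|$ for all $p$ of degree less than $m$. On the other hand,
$|r(p)_0|\le C_0^Lq_1^{-m}\|p\|$. Every $u\in\V_0$ therefore satisfies
\[
\|x_1-u\|\ge\max\{|1-u_0|,\ C_0^{-L}q_1^m|u_0|\},
\]
which proves \eqref{vartheta}.

\emph{Step 3: a function without zeros near $\lambda_1$.} Let $J(z)$ be the compression
of $0\oplus T_*(z)^{-1}$ to the range of $P$. For $|z-\lambda_1|\le\epsilon$ we have
$|z-a|\ge2\epsilon$, and so
\[
\|(z-a)^2J(z)-I\|\le\tfrac13+\vartheta^2\le\tfrac12 .
\]
Put $y(z)=(J(z)^{-1}Px_1)_*$ and $F(z)=e_*^Hy(z)$. A vector $v$ in the range of $P$ has
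$|v_0|\le\vartheta\|v\|$. Hence $\vartheta/C_0\le\|y(z)\|\le C_0\vartheta$.

Multiplying $(r_0)_*$ and $(r_1)_*$ by a diagonal unitary matrix $\Phi$ changes neither
$\vartheta$ nor the distribution of the start, and it replaces $y(z)$ by $\Phi y(z)$.
We may therefore condition on $y$ and regard $L^{3/2}F(z)$ as
$\sum_j\varphi_jy_j(z)$, with independent $\varphi_j$ uniformly distributed on the unit
circle. For a unit vector $y$ and $0<t<1$,
\[
\Pr\Big(\Big|\sum_j\varphi_jy_j\Big|\le t\Big)\le C\sqrt t .
\]
Indeed, if some $|y_j|\ge\sqrt t$, we condition on the other terms. Otherwise we apply
the Berry--Esseen theorem to the real part.

We use this bound at $z=\lambda_1$, and we use Cauchy's formula together with
$\E|F(z)|^2\le C_0\vartheta^2L^{-3}$ on $|z-\lambda_1|=\epsilon$. Outside an event of
probability $\delta/2$, we obtain
\[
|F(\lambda_1)|\ge C_0^{-1}\vartheta L^{-3/2},\qquad
\max_{|z-\lambda_1|\le\epsilon/2}|F'(z)|\le C_0\vartheta L^{-3/2}.
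\]
By \eqref{vartheta}, there is a constant $\rho_1\in(0,\epsilon/2]$ such that
\begin{equation}\label{F}
|F(z)|\ge C_0^{-L}q_1^m\qquad\text{for }|z-\lambda_1|\le\rho_1 .
\end{equation}

\emph{Step 4: the Galerkin condition.} Suppose that $z=\lambda_1+\zeta$ is a Ritz value
with $|\zeta|\le\rho_1$. Project its unit Ritz vector onto $\V$ and the residual onto
$\V^\perp$. By \eqref{close}, this gives $u\in\V$ and $v\in\V^\perp$ with
\begin{equation}\label{gal}
T(z)u=M^{-1}v+O(\omega),\qquad \|u\|\ge\tfrac12,\qquad \|v\|=O(1).
\end{equation}
Since $v\perp\V$, the vector $(v_0,v_*)$ lies in the range of $P$, and $v_l'=0$ and
$v_l''=\alpha_l\nu_l$ for some scalars $\alpha_l$. Put $\alpha_0=e_*^Hv_*$ and
$U=|u_0|+\omega$.

The $*$-block of \eqref{gal} gives $u_*=T_*(z)^{-1}v_*+O(\omega)$. As $P(u_0,u_*)=0$,
it follows that $(v_0,v_*)=-u_0J(z)^{-1}Px_1+O(\omega)$. Thus
\begin{equation}\label{alpha0}
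\|(v_0,v_*)\|=O(U),\qquad \alpha_0=-u_0F(z)+O(\omega).
\end{equation}
The row vector $(-\nu_l^H,\ (z-\xi_l)\nu_l^H)$ annihilates $T_l(z)\V_l$. We apply it to
the $l$th block of \eqref{gal}, noting that $v_0$ enters $M^{-1}v$ only in the blocks
$0$ and $L$. Together with the block $0$ of \eqref{gal}, this gives
\begin{equation}\label{chain}
\begin{gathered}
\kappa_{l-1}\alpha_{l-1}=\zeta\alpha_l+O(\omega)\qquad(1\le l<L),\\
\kappa_{L-1}\alpha_{L-1}=\zeta\alpha_L+O(U),\qquad \kappa_L\alpha_L=O(U).
\end{gathered}
\end{equation}
Solving \eqref{chain} backwards and using \eqref{kappa} and \eqref{alpha0}, we find
$\|v\|\le C_0^LU$. All blocks of $T(z)$ except $T_0(z)$ have bounded inverses, so
\eqref{gal} gives $\frac12\le\|u\|\le C_0^LU$. As $C_0^L\omega$ is small, we conclude
that $|u_0|\ge C_0^{-L}$.

The first line of \eqref{chain} and $\alpha_{L-1}=O(1)$ also give
$|\alpha_0|\le C_0^L(|\zeta|^{L-1}+\omega)$. Comparing this with \eqref{alpha0} and
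\eqref{F}, we obtain
\[
q_1^m\le C_0^L\big(|\zeta|^{L-1}+q_2^m\big).
\]
By the choice of $\beta$, we have $C_0^Lq_2^m\le q_1^m/2$. Since $m\le3\beta(L-1)$, it
follows that $|\zeta|\ge q_1^{3\beta}/C_0$. The theorem holds with
$\rho_0=\min\{\rho_1,\,q_1^{3\beta}/C_0\}$.
\end{proof}

In this example $\Lambda=O(m^3)$, and \eqref{angle} gives
$\sin\theta_m\preceq\lambda_1^{-m}$. So the subspace is exponentially accurate, while no
Ritz value comes within $\rho_0$ of $\lambda_1$. This shows that the Hermitian
hypothesis in Theorem~\ref{thm:herm} cannot be dropped. It also shows that the order
$1/m$ of the exponent in \eqref{elsner} is attained by randomly started second-order
Krylov subspaces.

\section{Convergence of refined Ritz vectors}\label{sec:ref}

The refined Ritz vector for $\mu_1$ is a unit vector $\tilde z_1\in\G_m$ that minimizes
$\|\Q(\mu_1)\tilde z_1\|$. Huang, Jia and Lin \cite{HJL} bounded its error in terms of
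$\theta_m$ and $|\mu_1-\lambda_1|$. Our results supply the missing estimate of the
second quantity. For completeness we include a short proof.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:herm}, with probability at least $1-\delta$,
\[
\sin\angle(x_1,\tilde z_1)\le\|\Q(\lambda_1)^\dagger\|\Big(\frac{\Lambda}{\delta}\Big)^{C}
\exp\Big(-\frac{\gamma^2m}{8\log(6\chi/\gamma)}\Big)\qquad\text{for all }m\le n .
\]
Under the hypotheses of Theorem~\ref{thm:gen}, the same holds with $q^{m-1}$ in place
of the exponential.
\end{theorem}

\begin{proof}
The null space of $\Q(\lambda_1)$ is spanned by $x_1$, so
$\sin\angle(x_1,\tilde z_1)\le\|\Q(\lambda_1)^\dagger\|\,\|\Q(\lambda_1)\tilde z_1\|$.
Comparing $\tilde z_1$ with a unit vector of $\G_m$ at the angle $\theta_m$ to $x_1$,
we get
\[
\|\Q(\lambda_1)\tilde z_1\|\le\|\Q(\lambda_1)\|\sin\theta_m+2\|\Q(\mu_1)-\Q(\lambda_1)\|
\le\Lambda^C\big(\sin\theta_m+|\mu_1-\lambda_1|\big).
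\]
The second term is bounded by Theorem~\ref{thm:herm} or~\ref{thm:gen}. For the first we
use \eqref{angle} and a union bound over $m$. Here $\varepsilon_{m-1}$ is bounded by
\eqref{decay} in the Hermitian case. In the general case the polynomial
$((t-\sigma_2)/(\sigma_1-\sigma_2))^{m-1}$ gives $\varepsilon_{m-1}\le q^{m-1}$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have analyzed the Rayleigh--Ritz method on randomly started second-order Krylov
subspaces, for QEPs with $M>0$ and a diagonalizable linearization. For Hermitian QEPs
with no shift or a real shift, geometric decay of the polynomial bound for the
subspaces implies, with high probability, geometric convergence of a Ritz value and of
its refined Ritz vector. For non-Hermitian QEPs and complex Gaussian starts, a
dominance factor greater than three guarantees geometric convergence, and no factor
smaller than three does.

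The analysis concerns the unrestarted method in exact arithmetic. It shows that an
accurate Ritz value exists, but it does not exclude spurious Ritz values elsewhere, and
it makes no claim about ordinary Ritz vectors. It covers Gaussian perturbations of the
start $r_1=Ar_0$ of Bai and Su, but not that start itself. We also do not know whether
the dependence on $\gamma$ in \eqref{main} is the best possible, or what happens at the
dominance factor three exactly.

\end{document}
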